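\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}
\allowdisplaybreaks[2]

\begin{document}

\title{Exact Recovery of Change Points\\ in Non-Stationary Linear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
This article determines when a change point of fixed size in a piecewise stationary linear process can be found with no error at all. Existing methods give at best an error that is bounded in probability, and this is usually regarded as optimal. We give a necessary and sufficient condition on the two filters for the error to be zero with probability tending to one. For positive spectral densities, the condition is that the winding number of the transfer function increases, as it does when an invertible moving average becomes non-invertible. If the filters are unknown, exact recovery remains possible precisely when the innovations are not Gaussian. In that case one nonparametric procedure finds the number of change points, locates all of them with bounded error, and recovers exactly every change point at which the winding number increases.

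\section{Introduction}

A common way to describe a non-stationary time series is to cut it into stationary segments. The basic theoretical question is how accurately the cuts can be found. Guan and Chen (2019) studied it for a general model in which one sequence of independent innovations passes through a linear filter that changes at unknown times. They emphasized that the filters need not be invertible. Using a Kullback--Leibler criterion for normalized spectra, they obtained an error of order $o_p(N)$ from $N$ observations.

Sharper results are available in related models. Lavielle and Lude\~na (2000) obtained an $O_p(1)$ error for parametric spectral changes. Ben Hariz, Wylie and Zhang (2007) obtained it for changes in the marginal law under general dependence. Mosaferi, Safikhani and Bai (2025) obtained it for nonparametric spectral changes by fitting long autoregressions. Ng et al.\ (2026) derived limit laws for piecewise locally stationary series. For independent observations with equivalent marginal laws, the error cannot tend to zero (see Hinkley 1970), and $O_p(1)$ is called the optimal rate for time series as well. Zero error is known when the signal diverges or a regime is degenerate, as with autoregressive unit roots (Chong 2001), large panels (Bai 2010), and large factor models with singular factor covariance (Duan, Bai and Han 2023).

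We show that non-invertibility changes the answer. Let $X_t=\xi_t$ be Gaussian white noise for $t\le\tau$, and compare two continuations for $t>\tau$:
\[
X_t=2\xi_t+\xi_{t-1}\qquad\text{and}\qquad X_t=\xi_t+2\xi_{t-1}.
\]
They have the same stationary law. In the first model, every estimator has a worst-case probability of missing $\tau$ that stays bounded away from zero. In the second, the recursion can be solved for $\xi_\tau$ in terms of the future, which gives
\[
X_\tau=\tfrac12X_{\tau+1}-\tfrac14X_{\tau+2}+\tfrac18X_{\tau+3}-\cdots .
\]
This identity holds at $\tau$ and at no other time. It reveals $\tau$ with an exponentially small probability of error.

We obtain three results. The first characterizes exact recovery for known square summable filters, allowing unit roots and long memory. The second attains exact recovery when the number of changes, the filters and the innovation law are all unknown, provided that the law is not Gaussian. The third shows that this proviso is necessary, even if both spectral densities are given.

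Several of our tools are classical. The link between winding numbers and kernels of convolution operators is due to Gohberg and Krein (see Gohberg and Feldman 1974). The same mechanism produces the interface states of Su, Schrieffer and Heeger (1979). Bloomfield, Jewell and Hayashi (1983) related such kernels to the overlap between the past and future of a stationary process. Lii and Rosenblatt (1982) showed that the phase of a filter can be estimated from non-Gaussian data, and our contrast for doing so follows the principle of Donoho (1981) and Shalvi and Weinstein (1990). To our knowledge, the consequences for change point estimation are new.

Section 2 introduces the model and the identity behind our method. Section 3 states the theorems, and Section 4 defines the estimator. Section 5 works through examples, and Section 6 concludes. All proofs are in the Appendix.

\section{Model and Methodology}

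Let $\xi_t$, $t\in\mathbb Z$, be independent and identically distributed with mean 0 and variance 1. A \emph{filter} is a real square summable sequence $(a_j)_{j\in\mathbb Z}$, identified with the function $A(z)=\sum_ja_jz^j$ on $|z|=1$. It acts on a sequence $x$ by $(Ax)_t=\sum_ja_jx_{t-j}$. The norms $\|A\|_1$, $\|A\|_2$, $\|A\|_\infty$ always refer to the coefficients. A sequence is \emph{causal} if it vanishes at negative indices, and \emph{anticausal} if it vanishes at positive indices. As in Guan and Chen (2019), we observe
\begin{equation}\label{model}
X_t=(A_k\xi)_t,\qquad \tau_{k-1}<t\le\tau_k,\quad k=1,\ldots,K+1,
\end{equation}
where $0=\tau_0<\tau_1<\cdots<\tau_{K+1}=N$. The $k$th spectral density is $f_k=|A_k|^2/2\pi$.

When discussing one change point, we write $A$ and $C$ for the filters before and after it. Let $X^{(s)}$ be the doubly infinite series equal to $(A\xi)_t$ for $t\le s$ and to $(C\xi)_t$ for $t>s$, and let $P_s$ be its law. We say that
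\begin{center}
$(A,C)$ \emph{splits} if there is a filter $h\ne0$ such that $Ah$ is causal and $Ch$ is anticausal.
\end{center}

Suppose that $A$ is absolutely summable and has no zero on the circle. By the Wiener--L\'evy theorem, $1/A$ is absolutely summable and there is a unique representation
\begin{equation}\label{cep}
A(z)=\epsilon_A\,z^{w(A)}e^{\alpha(z)},\qquad \epsilon_A=\pm1,\quad w(A)\in\mathbb Z,
\end{equation}
in which $\alpha$ has real, absolutely summable coefficients. The same statements hold in the algebra $\mathcal W$ of filters with $\sum_j|j||a_j|<\infty$. The integer $w(A)$ is the \emph{winding number} of $A$, and $\alpha$ is its \emph{cepstrum}. For a polynomial, $w(A)$ is the number of zeros inside the unit disc.

Let $C$ be another such filter, with cepstrum $\gamma$. Put $\nu=w(C)-w(A)$, $\epsilon=\epsilon_A\epsilon_C$, and
\begin{equation}\label{FG}
F=\exp\Big(\sum_{j\ge0}(\gamma_j-\alpha_j)z^j\Big),\qquad
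G=\exp\Big(\sum_{j<0}(\alpha_j-\gamma_j)z^j\Big).
\end{equation}
Then $F$ and $1/F$ are causal, $G$ and $1/G$ are anticausal, and
\begin{equation}\label{WH}
GC=\epsilon z^\nu FA .
\end{equation}
Now set $U=FX^{(\tau)}$, $V=GX^{(\tau)}$ and $Y=FA\xi$. Since $F$ looks only backward and $G$ only forward, $U_t=Y_t$ for $t\le\tau$ and $V_t=\epsilon Y_{t-\nu}$ for $t>\tau$. If $\nu>0$, then $\nu$ values of $Y$ are seen twice:
\begin{equation}\label{echo}
V_t=\epsilon U_{t-\nu},\qquad \tau<t\le\tau+\nu .
\end{equation}
We call $(s,d,\sigma)$, with $d\ge1$ and $\sigma=\pm1$, an \emph{echo} if $V_t=\sigma U_{t-d}$ almost surely for all $s<t\le s+d$.

There are two obstacles to using \eqref{echo}. First, $\nu$ cannot be estimated from the stationary segments, because $A$ and $z^dA$ generate the same law. We will show that the longest echo is unique and equals $(\tau,\nu,\epsilon)$, so $\nu$ is not needed in advance. Second, $F$ and $G$ depend on the phases of the filters, which the spectral densities do not determine. We estimate the phases by maximizing, over filters $b$, a sample version of
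\begin{equation}\label{J}
J(b)=\frac{\big|\log|\varphi(b)|+v(b)/2\big|}{v(b)^{3/2}},\qquad
\varphi(b)=Ee^{i(bA\xi)_0},\quad v(b)=E(bA\xi)_0^2 .
\end{equation}
This contrast does not require any particular cumulant to be nonzero.

\section{Asymptotic Theory}

Each result uses some of the following assumptions.
\begin{itemize}
\item[A1:] $K$, the filters and the law of $\xi_0$ do not depend on $N$. Every segment has length at least $c_{\min}N$, where $0<c_{\min}<1/2$.
\item[A2:] Each $f_k$ is positive almost everywhere, and the stationary processes $A_k\xi$ and $A_{k+1}\xi$ have different laws.
\item[A3:] $\xi_0$ has a bounded density.
\item[A4:] $\xi_0$ has a positive, absolutely continuous density with finite Fisher information.
\item[A5:] Each $A_k$ belongs to $\mathcal W$ and has no zero on the unit circle.
\item[A6:] $E\xi_0^4<\infty$, and $\xi_0$ is not Gaussian.
\end{itemize}
A2 allows adjacent spectral densities to be equal. A4 implies A3 and is needed only for impossibility statements. It covers the normal, Laplace and Student laws. A5 is a standard sufficient condition for the positive Lipschitz spectral densities assumed by Guan and Chen (2019).

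We begin with $K=1$. Let $T_N$ be the set of integers in $[c_{\min}N,(1-c_{\min})N]$. For an integer $M\ge0$, define
\[
R_N(M)=\inf_{\hat\tau}\max_{\tau\in T_N}P_\tau(|\hat\tau-\tau|>M).
\]
The infimum is over functions of $X_1,\ldots,X_N$, which may use $A$, $C$ and the law of $\xi_0$.

\begin{theorem}\label{t1}
Let $K=1$ and assume A1, A2 and A4.
\begin{itemize}
\item[(a)] If $(A,C)$ does not split, the laws $P_s$ are pairwise singular and $R_N(0)\to0$.
\item[(b)] If $(A,C)$ splits, the laws $P_s$ are all equivalent and $\liminf_NR_N(M)>0$ for every $M$.
\end{itemize}
\end{theorem}

Thus either a single date captures the change point with probability tending to one, or no window of fixed length does. The criterion is explicit in the usual classes of filters.

\begin{corollary}\label{c1}
Under the assumptions of Theorem \ref{t1}, the following hold.
\begin{itemize}
\item[(a)] Let $A$ and $C$ be absolutely summable, with no zeros on the circle. Then $R_N(0)\to0$ if and only if $w(C)>w(A)$.
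\item[(b)] Let $A$ and $C$ be causal ARMA filters with moving average polynomials $\Theta_1$ and $\Theta_2$. Then $R_N(0)\to0$ if and only if
\[
\#\{\text{zeros of }\Theta_2\text{ in }|z|\le1\}>\#\{\text{zeros of }\Theta_1\text{ in }|z|<1\},
\]
counting multiplicities. If this holds and neither polynomial has a zero on the circle, then $R_N(0)\le e^{-cN}$ for some $c>0$ and all large $N$.
\item[(c)] Let $A$ and $C$ be outer functions, that is, the filters of Wold representations. Then $R_N(0)\to0$ if and only if $\int_{-\pi}^{\pi}f_2(\lambda)^{-1}d\lambda=\infty$.
\end{itemize}
\end{corollary}

We now turn to the nonparametric problem. Put $\nu_k=w(A_{k+1})-w(A_k)$. The estimators $\hat K$, $\hat\tau_k$ and $\hat\nu_k$ of Section 4 use nothing but the data.

\begin{theorem}\label{t2}
Assume A1, A2, A3, A5 and A6. Then $\hat\tau_k-\tau_k=O_p(1)$ for every $k$, and
\[
P\big(\hat K=K,\ \ \hat\nu_k=\max(\nu_k,0)\text{ for all }k,\ \ \hat\tau_k=\tau_k\text{ for all }k\text{ with }\nu_k>0\big)\to1 .
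\]
\end{theorem}

The procedure therefore also reports which of its estimates can be trusted to be exact, namely those with $\hat\nu_k>0$. The next theorem shows that Gaussian innovations have to be excluded.

\begin{theorem}\label{t3}
Let $K=1$, assume A1 and A5, and let $\xi_0$ be Gaussian and $w(C)>w(A)$. For $\eta>0$ put
\[
\mathcal C_\eta=\{C'\in\mathcal W:\ |C'|=|C|\text{ on the circle},\ w(C')=w(C),\ \|C'-C\|_1<\eta\}.
\]
For every $\eta>0$ and $M\ge0$ there is $c>0$ with the following property. For every sequence of estimators there is a fixed $C'\in\mathcal C_\eta$ such that, under the filters $(A,C')$,
\[
\limsup_{N\to\infty}\ \max_{\tau\in T_N}P_\tau(|\hat\tau-\tau|>M)\ge c .
\]
\end{theorem}

Together these results settle the nonparametric problem for one change point under A1, A2, A4, A5 and a finite fourth moment. \emph{Exact recovery is possible if and only if the winding number increases and the innovations are not Gaussian.} One estimator succeeds in all such models. At any other model, no estimator succeeds throughout a neighborhood of the filters, however small.

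\section{Algorithm}

Put $\ell=\lceil\log N\rceil$ and $p=\lfloor N^{1/8}\rfloor$. Ties are broken by a fixed rule. If a quantity below is undefined, the output is arbitrary. The proofs show that this has probability tending to zero.

\medskip\noindent\textbf{Step 1: screening.} This step compares finite-dimensional laws in a standard way (cf.\ Ryabko 2019). List as $\phi_1,\phi_2,\ldots$ all functions
\[
\cos(u_0x_0+\cdots+u_rx_r),\qquad \sin(u_0x_0+\cdots+u_rx_r)
\]
with rational coefficients. Repeating entries if necessary, arrange that the $j$th has $r\le j$ and $\|u\|_1\le j$. Write $\phi_{j,t}=\phi_j(X_t,X_{t+1},\ldots)$.

Cut the sample into $\ell$ consecutive blocks whose lengths differ by at most one. For $j\le\ell$, let $\bar\phi_{j,i}$ be the average of $\phi_{j,t}$ over those $t$ for which $[t,t+\ell]$ lies in block $i$. Flag block $i$, $1<i<\ell$, if
\[
\max_{j\le\ell}|\bar\phi_{j,i+1}-\bar\phi_{j,i-1}|>1/\ell .
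\]
Let $\hat K$ be the number of maximal runs of flagged blocks. The blocks just before and just after a run are its \emph{training blocks}.

For the $k$th run, take the least $j$ whose two training averages $\hat\mu_1,\hat\mu_2$ differ by more than $1/\ell$. Let $\tilde\tau_k$ maximize
\[
\sgn(\hat\mu_1-\hat\mu_2)\sum_{t\le s}\Big(\phi_{j,t}-\frac{\hat\mu_1+\hat\mu_2}2\Big),
\]
where $s$ and $t$ range over the times in the run.

\medskip\noindent\textbf{Step 2: estimating the cepstra.} Consider one training block. For a filter $b$ supported on $[-p,p]$, let $\hat\varphi(b)$ and $\hat v(b)$ be the averages of $e^{i(bX)_t}$ and $(bX)_t^2$ over those $t$ for which $[t-p,t+p]$ lies in the block. Substitute them in \eqref{J} to define $\hat J(b)$. Let $\hat b$ maximize $\hat J(b)$ subject to $1/\ell\le\hat v(b)\le1$, and compute the cepstrum of $\hat v(\hat b)^{1/2}/\hat b$. The two training blocks of the $k$th run give cepstra $\hat\alpha$ and $\hat\gamma$. Define $\hat F$ and $\hat G$ from them by \eqref{FG}.

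\medskip\noindent\textbf{Step 3: finding the longest echo.} Put
\[
\hat U_t=\sum_{j=0}^p\hat F_jX_{t-j},\qquad \hat V_t=\sum_{j=0}^p\hat G_{-j}X_{t+j}.
\]
Accept a triple $(s,d,\sigma)$ with $|s-\tilde\tau_k|\le\ell$, $1\le d\le\ell$ and $\sigma=\pm1$ if
\[
\max_{s<t\le s+d}|\hat V_t-\sigma\hat U_{t-d}|\le\ell^{-3}.
\]
Choose an accepted triple with the largest $d$ and set $(\hat\tau_k,\hat\nu_k)=(s,d)$. If none is accepted, set $(\hat\tau_k,\hat\nu_k)=(\tilde\tau_k,0)$.

\section{Case Study}

The examples concern one change point, with innovations satisfying A4.

\subsection{Invertible and Non-Invertible Moving Averages}
The invertible filters $(3\pm z)(2-z)$ in Case 3 of Guan and Chen (2019) have winding number 0. The three non-invertible filters in their Case 4, such as $1+2z+z^2+5z^3$, have winding number 3. No change within either group can be recovered exactly, and neither can a change from the second group to the first. A change from the first group to the second can be recovered exactly, with exponentially small error probability when the filters are known.

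\subsection{Equal Spectral Densities}
Let $A=2+z$ and $C=1+2z$. The two spectral densities coincide, but $\nu=1$, and \eqref{echo} reads
\[
\sum_{j\ge0}(-\tfrac12)^jX_{\tau-j}=\sum_{j\ge0}(-\tfrac12)^jX_{\tau+1+j}.
\]
Under A6 the two stationary laws differ, because the law determines the cepstrum (Lemma \ref{l4}). Theorem \ref{t2} therefore finds this change exactly, although no comparison of the two spectra can detect it.

\subsection{Differencing}
Let white noise be followed by the filter $(1-z)^\delta$, where $\delta>-1/2$ and $\delta\ne0$. By Corollary \ref{c1}(c), exact recovery with known filters is possible if and only if $\delta\ge1/2$. With the two regimes in the opposite order it is never possible.

\section{Conclusion}

In the piecewise linear model, whether a change point can be found exactly depends on the overlap between the innovations visible from its two sides. For positive spectral densities, that overlap is measured by the increase in winding number. Without knowledge of the filters, it can be exploited precisely when the innovations are not Gaussian.

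The phenomenon relies on two features of \eqref{model}: the segments share their innovations, and there is no added measurement noise. Our impossibility results are proved for one change point, and Theorem \ref{t2} is pointwise in the filters and the innovation law. The tuning constants were chosen to keep the proofs short, and Step 2 is a non-convex optimization. We make no claim about finite-sample performance.

\appendix
\section*{APPENDIX. Proofs}

Throughout, $B$ and $c$ are positive constants that may depend on the model and may change from line to line. Besides the Efron--Stein, symmetrization and contraction inequalities (Boucheron, Lugosi and Massart 2013), we use three known results.
\begin{itemize}
\item[F1:] Under A3, $P(|\sum_jh_j\xi_j|\le\delta)\le B\delta/\|h\|_2$ for all $\delta>0$ and all filters $h\ne0$. For finite sums this follows from Rudelson and Vershynin (2015, Theorem 1.2), and the general case follows by taking limits.
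\item[F2:] Under A4, the sequences $\xi$ and $\xi+h$ have equivalent laws for every square summable $h$ (Shepp 1965).
\item[F3:] Suppose that the covariance matrix of a centered Gaussian sequence is boundedly invertible and differs from the identity by a Hilbert--Schmidt matrix. Then its law is equivalent to that of independent standard normal variables (the Feldman--H\'ajek theorem; see Bogachev 1998).
\end{itemize}

\begin{lemma}\label{l1}
Let $A$ and $C$ be absolutely summable, with no zeros on the circle. There is $c>0$ such that every triple $(s,d,\sigma)\ne(\tau,\nu,\epsilon)$ with $d\ge\max(\nu,1)$ satisfies
\[
\max_{s<t\le s+d}\Var(V_t-\sigma U_{t-d})\ge c .
\]
\end{lemma}

\noindent\textbf{Proof}: Take $\tau=0$ and write $X=X^{(0)}$. Put $\Lambda_{d,\sigma}=G-\sigma z^dF$, so that
\[
V_t-\sigma U_{t-d}=(z^{-t}\Lambda_{d,\sigma}X)_0 .
\]
For $d\ge1$, the filters $G$ and $z^dF$ have disjoint supports, so $\Lambda_{d,\sigma}\ne0$. Distinct shifts of a nonzero filter are linearly independent, because a nonzero trigonometric polynomial has finitely many zeros.

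\smallskip\noindent Part 1: we find the space $\mathcal N$ of absolutely summable $u$ with $(uX)_0=0$ almost surely. Every absolutely summable $u$ can be written as $q'F+qG$, where $q'$ is supported on $j\ge0$, $q$ is supported on $j\le-1$, and both are absolutely summable. By \eqref{WH},
\[
(uX)_0=\big((q'+\epsilon z^\nu q)FA\xi\big)_0 .
\]
This vanishes if and only if $q'=-\epsilon z^\nu q$. By the support conditions, $q$ must then lie in $\mathcal P=\operatorname{span}\{z^{-1},\ldots,z^{-\nu}\}$, where $\mathcal P=\{0\}$ if $\nu\le0$. Hence $\mathcal N=\mathcal P\Lambda_{\nu,\epsilon}$, which has dimension $\max(\nu,0)$.

\smallskip\noindent Part 2: we show that an echo $(s,d,\sigma)$ with $d\ge\max(\nu,1)$ equals $(0,\nu,\epsilon)$. The $d$ independent filters $z^{-t}\Lambda_{d,\sigma}$, $s<t\le s+d$, lie in $\mathcal N$, so $d=\nu$. Taking $t=s+1$ gives $z^{-s-1}\Lambda_{\nu,\sigma}=q\Lambda_{\nu,\epsilon}$ with $q\in\mathcal P$. Taking $t=s+\nu$ gives $z^{1-\nu}q\in\mathcal P$. Thus $q=\lambda z^{-1}$ for a real $\lambda$, and
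\[
\Lambda_{\nu,\sigma}=\lambda z^s\Lambda_{\nu,\epsilon}.
\]
The coefficients of $\Lambda_{\nu,\sigma}$ and $\Lambda_{\nu,\epsilon}$ have the same absolute values. So $|\lambda|=1$, and this nonzero summable sequence of absolute values is invariant under a shift by $s$. Hence $s=0$. The coefficient of $z^0$ now gives $\lambda=1$, because $G_0=1$. The coefficient of $z^\nu$ gives $\sigma=\epsilon$, because $F_0>0$.

\smallskip\noindent Part 3: we prove uniformity. Suppose that the maximum in the lemma tends to zero along a sequence of admissible triples. By Part 2 it is positive for each triple, so $|s|+d\to\infty$. Choose $t\in\{s+1,s+d\}$ with $|t|\to\infty$. Passing to a subsequence, suppose that $t\to+\infty$. The case $t\to-\infty$ is the same with $A$ in place of $C$.

If $(d,\sigma)$ is constant along a further subsequence, then $\Var(V_t-\sigma U_{t-d})\to\|\Lambda_{d,\sigma}C\|_2^2>0$. Otherwise $d\to\infty$. The coefficients of $\xi_{t-j}$ in $U_t$ and $V_t$ are bounded, uniformly in $t$, by a summable sequence in $j$. Therefore $\Cov(V_t,U_{t-d})\to0$, while $\Var(V_t)\to\|GC\|_2^2>0$. Both cases give a contradiction. \qed

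\begin{lemma}\label{l2}
Let $\phi$ be one of the functions in Step 1, with different means $\mu_1$ and $\mu_2$ under $A\xi$ and $C\xi$. There is a finite random variable $L$, whose law does not depend on $\tau$, with the following property. Let $I$ be any finite interval containing $\tau$, and let $|\mu-(\mu_1+\mu_2)/2|\le|\mu_1-\mu_2|/4$. Then every maximizer over $s\in I$ of
\[
S(s)=\sgn(\mu_1-\mu_2)\sum_{t\in I,\,t\le s}\big(\phi(X_t^{(\tau)},X_{t+1}^{(\tau)},\ldots)-\mu\big)
\]
is within $L$ of $\tau$.
\end{lemma}

\noindent\textbf{Proof}: Both linear processes are ergodic, and only finitely many terms involve both regimes. So the averages of $\phi$ over $(\tau-m,\tau]$ and $(\tau,\tau+m]$ converge almost surely to $\mu_1$ and $\mu_2$. Let $L$ be the least nonnegative integer such that both errors are smaller than $|\mu_1-\mu_2|/4$ for all $m>L$. Then $S(\tau\pm m)<S(\tau)$ whenever $m>L$ and $\tau\pm m\in I$. \qed

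\begin{lemma}\label{l3}
Under A1, A2 and A5, $\tilde\tau_k-\tau_k=O_p(1)$. Moreover, with probability tending to one, $\hat K=K$ and the training blocks of run $k$ lie in segments $k$ and $k+1$, at most two blocks away from the block containing $\tau_k$.
\end{lemma}

\noindent\textbf{Proof}: Within one segment, $\phi_{j,t}$ is a 1-Lipschitz function of $(h\xi)_t$ for a filter with $\|h\|_1\le Bj$. For an interval $I$ of such times, the Efron--Stein inequality gives
\[
\Var\Big(\sum_{t\in I}\phi_{j,t}\Big)\le\sum_u\Big(\sum_{t\in I}|h_{t-u}|\Big)^2\le|I|\,\|h\|_1^2 .
\]
Thus $\Var(\bar\phi_{j,i})\le B\ell^3/N$ for $j\le\ell$ and every block $i$ inside one segment. With probability at least $1-B\ell^7/N$, all these averages are within $1/(2\ell)$ of their means. We work on this event, with $N$ large.

Characteristic functions determine laws, so by A2 there is a least $j_k$ for which $\phi_{j_k}$ has different means in segments $k$ and $k+1$. Hence the block containing $\tau_k$ is flagged. A block at distance at least two from all such blocks is not flagged, since its two neighbors lie in one segment. By A1, this proves the statements about $\hat K$ and the training blocks. The index selected for run $k$ is $j_k$, and Lemma \ref{l2} gives $\tilde\tau_k-\tau_k=O_p(1)$. \qed

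\begin{lemma}\label{l4}
Let $A\in\mathcal W$ have no zero on the circle, and assume A6. Apply Step 2 to a non-random block of $A\xi$ with length of order $N/\ell$. Then, with probability tending to one, $\hat\alpha$ is well defined and $\|\hat\alpha-\alpha\|_1\le Bp^{-1/2}$.
\end{lemma}

\noindent\textbf{Proof}: Put $\delta=p^{-2}$, and let $n\asymp N/\ell$ be the number of terms in the averages. Note that $v(b)=\|bA\|_2^2\asymp\|b\|_2^2$.

\smallskip\noindent Part 1: we show that, with probability tending to one, all $b$ supported on $[-p,p]$ satisfy
\begin{equation}\label{unif}
|\hat v(b)-v(b)|\le\delta\ell^{-2}v(b),\qquad\text{and}\qquad
|\hat\varphi(b)-\varphi(b)|\le\delta\ell^{-2}\ \text{ if }v(b)\le2 .
\end{equation}
Let $W_t=(X_{t-j})_{|j|\le p}$. Since $\|A\|_1$ and $E\xi_0^4$ are finite, the entries of $n^{-1}\sum_tW_tW_t^\top$ have variance at most $B/n$. The error of this matrix in operator norm is therefore $O_p(p/\sqrt n)=o_p(\delta\ell^{-2})$. This gives the first bound.

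For the second, truncate $A$ to $|j|\le m=\lfloor n^{1/3}\rfloor$, and let $W_t'$ be the resulting vectors. Since $A\in\mathcal W$, we have $E\|W_t-W_t'\|_2\le B\sqrt p/m$. So truncation changes $E\sup_{v(b)\le2}|\hat\varphi(b)-\varphi(b)|$ by at most $B\sqrt p/m$. For large $N$ we have $m\ge p$, so the $W_t'$ are independent within each residue class modulo $4m+1$. Each class has order $n/m$ members, and $E\|W_t'\|_2^2\le Bp$. Symmetrization and contraction, applied to $\sin x$ and $\cos x-1$, bound the expected supremum for each class by $B\sqrt{pm/n}$. In total,
\[
E\sup_{v(b)\le2}|\hat\varphi(b)-\varphi(b)|\le B\sqrt p\,n^{-1/3}\le BN^{-13/48}\ell^{1/3}=o(\delta\ell^{-2}).
\]
This proves \eqref{unif}, which we assume from now on. The feasible set in Step 2 is then compact. On it, $|\hat\varphi(b)|\ge1-\hat v(b)/2\ge1/2$.

\smallskip\noindent Part 2: we bound the contrast. For $|x|\le1.1$ put $\psi(x)=\log|Ee^{ix\xi_0}|+x^2/2$. This function is even and Lipschitz, and $\psi(x)=O(x^4)$. It is not identically zero on $[0,1]$. Otherwise $\xi_0-\xi_1$ would have the moments of a normal law, hence would be normal, and Cram\'er's theorem would make $\xi_0$ normal. Therefore
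\[
J^*=\sup_{0<x\le1}|\psi(x)|/x^3
\]
is positive and is attained at some $x_0\in(0,1]$.

Let $b$ be feasible and $h=bA$. Then $\|h\|_2\le1+\delta$, so $|\psi(h_j)|\le(J^*+B\delta)|h_j|^3$ for all $j$. By independence of the innovations,
\begin{equation}\label{upper}
J(b)=\frac{|\sum_j\psi(h_j)|}{\|h\|_2^3}\le J^*\frac{\|h\|_\infty}{\|h\|_2}+B\delta .
\end{equation}
In particular $J$ is bounded on the feasible set, and \eqref{unif} gives $|\hat J(b)-J(b)|\le B\delta$ there.

Next let $b^0$ be the truncation of $1/A\in\mathcal W$ to $[-p,p]$. Then $\|b^0A-1\|_1\le B/p$. Let $b^*$ be the positive multiple of $b^0$ with $\hat v(b^*)=x_0^2$, which is feasible for large $N$. The filter $h^*=b^*A$ satisfies $\sum_{j\ne0}(h_j^*)^2\le B\delta$ and $\|h^*\|_2^2=x_0^2+O(\delta)$. Hence $h_0^*=x_0+O(\delta)$ and $J(b^*)\ge J^*-B\delta$. Since $\hat b$ maximizes $\hat J$, it follows that $J(\hat b)\ge J^*-B\delta$.

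\smallskip\noindent Part 3: we pass to the cepstrum. Let $h=\hat bA$, and let $h_d$ be a coefficient of largest absolute value. Part 2 and \eqref{upper} give $\sum_{j\ne d}h_j^2\le B\delta h_d^2$. Therefore
\[
\sum_{|j|\le2p,\,j\ne d}|h_j|\le Bp^{-1/2}|h_d|,\qquad
\sum_{|j|>2p}|h_j|\le\|\hat b\|_1\sum_{|j|>p}|a_j|\le Bp^{-1/2}|h_d| .
\]
So $\hat bA=h_dz^d(1+r)$ with $\|r\|_1\le Bp^{-1/2}$, and $\hat v(\hat b)=h_d^2(1+O(\delta))$. In particular $\hat b$ has no zero on the circle. By uniqueness in \eqref{cep},
\[
\hat\alpha=\alpha+\log\big(\hat v(\hat b)^{1/2}/|h_d|\big)-\log(1+r).
\]
The power series of the logarithm now gives the claim. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{t1}:} Let
\[
\mathcal V=\{h:\ \|h\|_2<\infty,\ (Ah)_t=0\text{ for }t\le0,\ (Ch)_t=0\text{ for }t\ge2\}.
\]
Shifting by one shows that $(A,C)$ splits if and only if $\mathcal V\ne\{0\}$.

\smallskip\noindent Part (a). The variable $\sum_jh_j\xi_j$ is orthogonal to all $X_t^{(0)}$, $t\ne1$, exactly when $h\in\mathcal V$. Since $\mathcal V=\{0\}$, the closed span of these observations contains $X_1^{(0)}$. So there are finite linear forms $L_n(x)=\sum_tu_{n,t}x_t$ with $u_{n,1}=1$ and $EL_n(X^{(0)})^2\le n^{-4}$. For $s\ge1$,
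\[
L_n(X^{(s)})-L_n(X^{(0)})=\sum_{t=1}^su_{n,t}\big((A-C)\xi\big)_t .
\]
Because $A\ne C$, the $s$ variables on the right are linearly independent. As $u_{n,1}=1$, it follows that $\liminf_n\Var L_n(X^{(s)})>0$. By Chebyshev's inequality and F1, the event $\{|L_n|\le1/n\}$ has probability tending to one under $P_0$ and to zero under $P_s$. Hence $P_0\perp P_s$. By shifting, all pairs are singular.

Choose a Borel set $D$ with $P_0(D)=1$ and $P_s(D)=0$ for all $s\ne0$. Choose sets $D_m$, depending only on the coordinates $|t|\le m$, such that $\sum_s2^{-|s|}P_s(D\triangle D_m)\to0$. By A2 and Lemma \ref{l2}, with $I=T_N$, there is an estimator $\tilde\tau$ with $|\tilde\tau-\tau|\le L$. Take $m=\lfloor\sqrt N\rfloor$. Let $\hat\tau$ be the $s\in T_N$ closest to $\tilde\tau$ for which $(X_{s+t})_{|t|\le m}\in D_m$, or $\tilde\tau$ if there is none. For every $M$,
\[
\max_{\tau\in T_N}P_\tau(\hat\tau\ne\tau)\le P(L>M)+P_0(D_m^c)+\sum_{0<|s|\le2M}P_s(D_m).
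\]
Letting $N\to\infty$ and then $M\to\infty$ gives $R_N(0)\to0$.

\smallskip\noindent Part (b). Take $h\ne0$ in $\mathcal V$. By A2, $Ah\ne0$ and $Ch\ne0$. Let $t_1\ge1$ be the first index at which $Ah$ is nonzero, and let $t_2\le1$ be the last index at which $Ch$ is nonzero. Then $h'=z^{1-t_1}h$ and $h''=z^{1-t_2}h$ lie in $\mathcal V$, with $(Ah')_1\ne0$ and $(Ch'')_1\ne0$.

Replacing $\xi$ by $\xi+uh''$ adds $u(Ch'')_1$ to $X_1^{(0)}$ and leaves every other coordinate unchanged. By F2, the null sets of $P_0$ are therefore invariant under all translations of coordinate 1. Integrating over the translations and using Fubini's theorem, we see that $P_0$ is equivalent to $\mathrm{Leb}\otimes P'$, where $P'$ is the law of $(X_t^{(0)})_{t\ne1}$. The same argument with $h'$ applies to $P_1$. It gives the same $P'$, since $X^{(0)}$ and $X^{(1)}$ differ only at time 1. So $P_0$ and $P_1$ are equivalent, and by shifting so are all the $P_s$.

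Finally, for $s=2M+1$ and any estimator,
\begin{equation}\label{two}
P_\tau(|\hat\tau-\tau|>M)+P_{\tau+s}(|\hat\tau-\tau-s|>M)\ge1-\|P_0-P_s\|_{\mathrm{TV}} .
\end{equation}
The right side is positive and does not depend on $N$. \qed

\bigskip\noindent\textbf{Proof of Corollary \ref{c1}:} (a) The sequence $Ah$ is causal if and only if $FAh$ is causal. By \eqref{WH}, $Ch$ is anticausal if and only if $z^\nu FAh$ is anticausal. Together these say that $FAh$ is supported on $0\le j\le-\nu$. Multiplication by $FA$ is a bijection on filters, so a nonzero $h$ exists exactly when $\nu\le0$.

(b) Write $A=\Pi_1A^0$ and $C=\Pi_2C^0$, where the real polynomials $\Pi_i$ collect the zeros on the circle. Let $d=\deg\Pi_2$. Consider a linear recursion on a half-line whose characteristic roots all have modulus one. Its only square summable solution is zero. Hence $Ah$ is causal if and only if $A^0h$ is causal, and $Ch$ is anticausal if and only if $z^dC^0h$ is anticausal. By the argument for (a), the pair fails to split exactly when $d+w(C^0)>w(A^0)$. This is the stated condition.

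If there are no zeros on the circle, the coefficients of $F$ and $G$ decay geometrically. Truncate both at lag $\lfloor c_{\min}N/2\rfloor$, and let $\hat\tau$ minimize the truncated version of $\max_{s<t\le s+\nu}|V_t-\epsilon U_{t-\nu}|$ over $s\in T_N$. For some $\rho<1$, truncation changes each residual by at most $B\rho^{2N}$ in mean. So all changes are at most $\rho^N$ outside an event of probability $BN\rho^N$. By \eqref{echo}, an error then requires some $s\ne\tau$ whose untruncated residuals are all at most $2\rho^N$ in absolute value. By Lemma \ref{l1} and F1, this has probability at most $BN\rho^N$.

(c) Suppose that $h$ splits the pair. Since $A$ is outer, $Ah\in H^1$ and $h\in L^2$, Smirnov's theorem gives $h\in H^2$. Then $Ch$ is both causal and anticausal, so it is a nonzero constant, and $1/C\in L^2$. Conversely, if $1/C\in L^2$, then $1/C\in H^2$ because $C$ is outer, and $h=1/C$ splits the pair. \qed

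\bigskip\noindent\textbf{Proof of Theorem \ref{t2}:} By Lemma \ref{l3} it suffices to treat one change point $\tau=\tau_k$, on the event $|\tilde\tau_k-\tau|\le\ell$. With probability tending to one, each training block is one of two non-random blocks inside the correct segment. Lemma \ref{l4} applies to each of these. The exponential is locally Lipschitz for $\|\cdot\|_1$, so with probability tending to one
\[
\|\hat F-F\|_1+\|\hat G-G\|_1\le Bp^{-1/2}.
\]
For large $N$, the observations within $2p$ of $\tau$ coincide with $X^{(\tau)}$. Their largest absolute value is $O_p(p^{1/4})$ by the fourth moment assumption. Since $F,G\in\mathcal W$, the lags beyond $p$ contribute at most $B/p$ in mean to each $U_t$ and $V_t$. Consequently
\begin{equation}\label{err}
\max_{|t-\tau|\le3\ell}\big(|\hat U_t-U_t|+|\hat V_t-V_t|\big)=O_p(p^{-1/4}+\ell/p)=o_p(\ell^{-3}).
\end{equation}
If $\nu>0$, then \eqref{echo} and \eqref{err} show that $(\tau,\nu,\epsilon)$ is accepted with probability tending to one.

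Now consider all other triples with $|s-\tau|\le2\ell$ and $\max(\nu,1)\le d\le\ell$. There are at most $B\ell^2$ of them. By Lemma \ref{l1} and F1, each satisfies
\[
P\Big(\max_{s<t\le s+d}|V_t-\sigma U_{t-d}|\le2\ell^{-3}\Big)\le B\ell^{-3}.
\]
By a union bound and \eqref{err}, with probability tending to one none of them is accepted. The output is then $(\tau,\nu)$ if $\nu>0$, and $(\tilde\tau_k,0)$ if $\nu\le0$. Together with Lemma \ref{l3}, this proves the theorem. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{t3}:} We construct a prior on $\mathcal C_\eta$ whose mixture law dominates the law with independent segments. Write $\tilde g(z)=g(1/z)$.

\smallskip\noindent Part 1: we whiten the two segments. Put
\[
A_o=\exp\Big(\alpha_0+\sum_{j\ge1}(\alpha_j+\alpha_{-j})z^j\Big),\qquad
C_o=\exp\Big(\gamma_0+\sum_{j\ge1}(\gamma_j+\gamma_{-j})z^{-j}\Big).
\]
Then $|A_o|=|A|$ and $|C_o|=|C|$. For a change at 0, let $Z_t=(A_o^{-1}X)_t$ for $t\le0$ and $Z_t=(C_o^{-1}X)_t$ for $t\ge1$. Conversely, $X_t=(A_oZ)_t$ for $t\le0$ and $X_t=(C_oZ)_t$ for $t\ge1$. Since $|A/A_o|=1$, the sequence $\zeta=(A/A_o)\xi$ is independent standard normal. A direct calculation gives
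\begin{equation}\label{Z}
Z_t=\zeta_t\quad(t\le0),\qquad Z_t=\big(\epsilon z^\nu(g/\tilde g)\zeta\big)_t\quad(t\ge1),
\end{equation}
where $g=\exp\big(\sum_{j\ge1}(\gamma_j+\alpha_{-j})z^j\big)$.

\smallskip\noindent Part 2: we define the prior. Let $\omega=(n,\theta)$, where $n$ takes each value in $\{3\nu,6\nu,\ldots\}$ with positive probability, and $\theta$ is independent of $n$ and uniform on the ball $\|\theta\|_2<\rho$ in $\mathbb R^\nu$. Put
\[
g_\omega=g+\sum_{j=1}^\nu\theta_jz^{n+j},\qquad C_\omega=C\,\frac{g_\omega\,\tilde g}{g\,\tilde g_\omega}.
\]
We have $\|g_\omega/g-1\|_1\le B\rho$ uniformly in $n$. For small $\rho$, therefore, $g_\omega$ has a causal inverse and $C_\omega\in\mathcal C_\eta$. Under the filters $(A,C_\omega)$, formula \eqref{Z} holds with $g_\omega$ in place of $g$, and the map from $Z$ to $X$ is unchanged.

Let $x=(Z_1,\ldots,Z_\nu)$, and let $y$ collect the other coordinates of $Z$. By \eqref{Z}, $(\tilde g_\omega Z)_t=\epsilon(g_\omega Z)_{t-\nu}$ for $1\le t\le\nu$. These $\nu$ equations take the form
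\begin{equation}\label{lin}
\Gamma x+r(y)+H_n(y)\theta=0,\qquad H_n(y)_{tj}=Z_{t+n+j}-\epsilon Z_{t-\nu-n-j}.
\end{equation}
Here $\Gamma=(g_{j-t})_{1\le t,j\le\nu}$ is triangular with unit diagonal, and $r(y)$ is a vector of linear forms with summable coefficients. Neither depends on $\omega$. Write $x=\Phi_n(\theta,y)$ for the solution of \eqref{lin}.

Let $\mathsf G$ be the law under which the coordinates of $y$ are independent standard normal. We claim that the law of $y$ is equivalent to $\mathsf G$ for each $\omega$. Apply $g_\omega$ to $(Z_t)_{t\le0}$ and $\epsilon\tilde g_\omega$ to $(Z_t)_{t>\nu}$. This is a bounded and boundedly invertible linear transformation, and it produces each coordinate of $g_\omega\zeta$ exactly once. The spectral density of $g_\omega\zeta$ is bounded above and away from zero, so the covariance matrix of $y$ is boundedly invertible. Its two diagonal blocks are identities. Its off-diagonal block has entries $u_{t-s}$, $t>\nu$, $s\le0$, where $u=\epsilon z^\nu g_\omega/\tilde g_\omega\in\mathcal W$. Their squares sum to at most $\sum_j|j|u_j^2<\infty$. The claim follows from F3.

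\smallskip\noindent Part 3: we show that the mixture law of $Z$ dominates the independent standard normal law. Let $D$ be a Borel null set of the mixture, with sections $D_y\subset\mathbb R^\nu$. By Part 2 and Fubini's theorem, for $\mathsf G$-almost every $y$ and every $n$,
\begin{equation}\label{null}
\mathrm{Leb}\{\theta:\ \|\theta\|_2<\rho,\ \Phi_n(\theta,y)\in D_y\}=0 .
\end{equation}
The matrices $H_n$ use disjoint sets of coordinates, so they are independent and identically distributed under $\mathsf G$. If $Z_{n+\nu+1}=\lambda$ and the other coordinates in $H_n$ vanish, then $H_n$ is $\lambda$ times a permutation matrix. By continuity, the least singular value of $H_n$ exceeds any given number with positive probability. It is therefore almost surely unbounded in $n$.

It follows that the ellipsoids $\{\Phi_n(\theta,y):\|\theta\|_2<\rho\}$ with $H_n(y)$ invertible cover $\mathbb R^\nu$, for $\mathsf G$-almost every $y$. By \eqref{null}, $D_y$ has Lebesgue measure zero in each of them. Hence $D$ is null for the independent standard normal law.

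\smallskip\noindent Part 4: we compare different dates. Let $\bar P_s$ be the mixture law of $X$ with a change at $s$. Let $Q_s$ be the law under which $(X_t)_{t\le s}$ and $(X_t)_{t>s}$ are independent stationary Gaussian sequences with spectral densities $f_1$ and $f_2$. Part 3 gives $Q_0\ll\bar P_0$, and by shifting $Q_s\ll\bar P_s$.

Under $Q_0$ and $Q_1$, the coordinates other than $X_1$ have the same law. Given those coordinates, $X_1$ is normal with variance $e^{2\gamma_0}$ under $Q_0$ and $e^{2\alpha_0}$ under $Q_1$. So $Q_0$ and $Q_1$ are equivalent, and hence so are all the $Q_s$. Thus $\bar P_0$ and $\bar P_s$ both dominate $Q_0$ and cannot be singular.

Take $s=2M+1$ and $c=(1-\|\bar P_0-\bar P_s\|_{\mathrm{TV}})/2>0$. Apply \eqref{two} to the mixtures. For all large $N$, the prior mean of $\max_{\tau\in T_N}P_\tau(|\hat\tau-\tau|>M)$ is at least $c$. By the reverse Fatou lemma, the prior mean of its upper limit is also at least $c$. Some fixed $C'=C_\omega$ therefore has the required property. \qed

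\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. \emph{Ann. Statist.} 35, 1802--1826.

Bloomfield, P., Jewell, N. P. and Hayashi, E. (1983). Characterizations of completely nondeterministic stochastic processes. \emph{Pacific J. Math.} 107, 307--317.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chong, T. T.-L. (2001). Structural change in AR(1) models. \emph{Econometric Theory} 17, 87--155.

Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 565--608. Academic Press.

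Duan, J., Bai, J. and Han, X. (2023). Quasi-maximum likelihood estimation of break point in high-dimensional factor models. \emph{J. Econometrics} 233, 209--236.

Gohberg, I. C. and Feldman, I. A. (1974). \emph{Convolution Equations and Projection Methods for Their Solution}. American Mathematical Society.

Guan, Z. and Chen, G. (2019). Nonparametric multiple change point detection for non-stationary time series. arXiv:1901.03036.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika} 57, 1--17.

Lavielle, M. and Lude\~na, C. (2000). The multiple change-points problem for the spectral distribution. \emph{Bernoulli} 6, 845--869.

Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes. \emph{Ann. Statist.} 10, 1195--1208.

Mosaferi, S., Safikhani, A. and Bai, P. (2025). Optimal change point detection and inference in the spectral density of general time series models. arXiv:2503.23211.

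Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y. and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.

Ryabko, D. (2019). Asymptotic nonparametric statistical analysis of stationary time series. arXiv:1904.00173.

Shalvi, O. and Weinstein, E. (1990). New criteria for blind deconvolution of nonminimum phase systems (channels). \emph{IEEE Trans. Inform. Theory} 36, 312--321.

Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.} 36, 1107--1112.

Su, W. P., Schrieffer, J. R. and Heeger, A. J. (1979). Solitons in polyacetylene. \emph{Phys. Rev. Lett.} 42, 1698--1701.

\endgroup
\end{document}
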